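\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,enumerate,mdframed}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bdel}{\boldsymbol{\delta}}
\newcommand{\bphi}{\boldsymbol{\varphi}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
\newcommand{\bLam}{\boldsymbol{\Lambda}}
\newcommand{\VKF}{V_{\mathrm{KF}}}

\begin{document}
\title{Recursive Overlapping Covariance Intersection:\\ An Anchor-Distance Law for the Localization of Random-Walk Vehicles}
\author{Claude}
\date{Autonomous unpublished manuscript}
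\maketitle

\begin{abstract}
Large teams of vehicles cannot track all correlations between their estimation errors. Overlapping covariance intersection (OCI) lets them propagate consistent bounds on small overlapping groups instead. This paper determines how much accuracy such a recursion can certify. We consider scalar random-walk vehicles with relative measurements on any fixed graph of bounded degree, with drift variance $q$ and sensor variance $r\geq q$. Suppose that the update of each bound involves a connected group of at most $s\geq2$ vehicles and $s$ links. For a vehicle $L$ hops from an absolute reference, the least steady-state variance that a linear OCI recursion can certify is
\[
\VKF+\sqrt{qr}\,L/s
\]
up to factors that depend only on the degree, where $\VKF$ is the centralized Kalman variance. The lower bound allows arbitrary gains, memory, and families of bounding ellipsoids. The optimum is $(1+o(1))\VKF$ when the first term dominates, and $(2+o(1))\sqrt{qr}\,L/s$ when the second dominates and $s\to\infty$. For $q<r$, fixed $s$, and $L\to\infty$, a one-hop filter based on Kahan's family is optimal within a factor $s/(s-1)$. On a square grid of $N$ vehicles with one anchor, groups of size $\Theta(\sqrt N)$ are necessary and sufficient to certify centralized accuracy up to a constant factor.
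\end{abstract}

\section{Introduction}

In cooperative localization, a few vehicles (the anchors) measure their absolute position and all others rely on relative measurements. Exchanging estimates correlates the errors of the whole team, and a large team cannot store these correlations. Covariance intersection (CI) \cite{Julier1997} replaces them by a worst case. The variance that a vehicle reports is then \emph{consistent}, meaning that it is never below the true one.

Pedroso, Batista, and Heemels \cite{OCI} introduced overlapping covariance intersection (OCI) as a middle ground between CI and the centralized Kalman filter. Each vehicle bounds the joint error covariance of a small group, and the groups overlap. They solve one fusion step, optimally within Kahan's family of ellipsoids \cite{Kahan1968}, by semidefinite programming. The purpose of that step is to be repeated indefinitely in a very large network. Every repetition discards some knowledge of correlation, and the analysis of one step does not show how these losses accumulate.

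\begin{mdframed}
How much of the centralized accuracy can a recursion on overlapping bounds certify, and how large must the groups be?
\end{mdframed}

We answer this question for the random-walk model that motivates \cite{OCI}, on every fixed graph of bounded degree.

\subsection{Motivating Example}\label{sec:example}

Consider a chain of $L=1000$ vehicles with one measurement per link and an anchor at one end. Take drift variance $q=1$ and sensor variance $r=4$, as in \cite{OCI}. Each vehicle fuses the data of its two neighbors and bounds the joint covariance of itself and these neighbors. Updating one bound then involves $s=5$ vehicles. By Lemma~\ref{lem:subgraph} below, the centralized variance of the last vehicle is less than $32$. By Theorem~\ref{th:lower}, the variance that this vehicle reports in steady state is at least $676$, however the gains and bounds are chosen.

The following heuristic explains the gap. On any $s$ coordinates, $\mb 1\mb 1^\top/s\preceq\mb I$. A bound that accounts for $s$ independent drifts therefore also admits a drift of variance $q/s$ common to the whole team. Relative measurements do not detect it, so the correction must come from the anchor. Passing the correction along at $\nu$ hops per step takes $L/\nu$ steps, each of which adds variance $(q+r\nu^2)/s$. The best speed is $\nu=\sqrt{q/r}$, and the total is $2\sqrt{qr}\,L/s$.

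\subsection{State-of-the-art}

Three lines of work are closest to this paper.
\begin{enumerate}[(i)]
\item \emph{Single fusion steps.} CI is optimal for two estimates \cite{Reinhardt2015}, as is extended split CI when part of the joint covariance is known \cite{Cros2025}. CI is suboptimal for more estimates \cite{Ajgl2018}, and \cite{OCI} asks for tractable families that are less conservative than Kahan's.
\item \emph{Consistent recursions.} CI and split CI are widely used in cooperative localization \cite{Li2013}. Conditions under which the covariance stays bounded over time are given in \cite{Chang2022}. It is noted in \cite{DeCarli2026} that CI methods, including the overlapping variants \cite{OCI,Followup2026}, do not recover the centralized estimate.
\item \emph{Centralized scaling laws.} The variance of a team without anchors grows at a rate inversely proportional to its size \cite{Roumeliotis2004}, and the steady state is governed by the spectrum of the measurement graph \cite{Mourikis2006}. For static positions, the optimal variance is an effective resistance, and estimates from growing subgraphs converge to it \cite{Barooah2008,Barooah2009}.
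\end{enumerate}
We know of no earlier lower bound on the cost of limited overlap that covers all OCI recursions, nor of a matching construction.

Several of our tools are borrowed. Testing a bound against an extreme admissible covariance is standard for one fusion step \cite{Reinhardt2015,Cros2025}. Error profiles that grow with hop distance resemble the shifting arguments of clock synchronization \cite{Biaz2001}. We also use Thomson's principle \cite{Doyle1984} and the rate argument of the Frank--Wolfe method \cite{Frank1956}.

\subsection{Contributions}

For scalar random-walk vehicles on a fixed graph with $q\leq r$, we prove the following.
\begin{enumerate}[(a)]
\item Every linear OCI recursion with groups of size $s$ certifies a steady-state variance at least of order $\VKF+\sqrt{qr}\,L/s$ (Theorem~\ref{th:lower}).
\item On every graph of bounded degree, one filter attains this order at all vehicles. It also attains the optimal leading constant when the first term dominates, and, among filters with connected groups, when the second dominates and $s\to\infty$ (Theorem~\ref{th:upper} and Corollary~\ref{cor:law}).
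\item For $q<r$, fixed $s$, and $L\to\infty$, a filter with one estimate and one Kahan-family bound per vehicle is optimal within a factor $s/(s-1)$ among filters with connected groups (Theorem~\ref{th:kahan}).
\end{enumerate}
A lower bound for general linear vehicle dynamics, without a matching construction, is given in Proposition~\ref{prop:dynamics}.

\subsection{Notation}

The symbols $\preceq$ and $\prec$ denote the Loewner order, $\mb A^+$ the pseudoinverse, $\operatorname{col}\mb A$ the column space, and $\otimes$ the Kronecker product. The Euclidean norm of $\mb u$ is $\|\mb u\|$, and $\|\mb u\|_{\mc T}$ is the norm of its restriction to an index set $\mc T$. The $j$th unit vector is $\bdel_j$. Vectors on a subset of indices are extended by zero when needed.

\section{Problem Formulation}\label{sec:problem}

Let $\mc G$ be a finite connected graph, possibly with parallel edges. Its vertices are a set $\mc V$ of vehicles and a reference $o$ at the known position zero. An edge to $o$ represents an absolute measurement. Each vehicle has at most $\Delta$ incident edges, and $L_i\geq1$ is the hop distance from vehicle $i$ to $o$. Set $L_o:=0$ and $\bdel_o:=\mb 0\in\R^{\mc V}$. The incidence matrix $\mb H$ has a row $(\bdel_j-\bdel_l)^\top$ for each edge $\{j,l\}$, in either orientation. Positions and measurements obey
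\begin{equation}
\mb x^{k+1}=\mb x^k+\mb d^k,\qquad \mb y^k=\mb H\mb x^k+\mb v^k .
\end{equation}
The noises are zero-mean, white, and mutually uncorrelated, with covariances $q\mb I$ and $r\mb I$. An unbiased initial estimate is available. Its error is uncorrelated with the noises and has a known finite covariance bound.

\begin{assumption}\label{ass:noise}
$0<q\leq r$.
\end{assumption}

Write $\gamma:=\sqrt{qr}$ and $\nu:=\sqrt{q/r}\in(0,1]$, so that $q=\nu\gamma=\nu^2r$. The centralized Kalman covariance satisfies
\begin{equation}\label{eq:riccati}
\bSig_{k+1}=\big((\bSig_k+q\mb I)^{-1}+\mb H^\top\mb H/r\big)^{-1}.
\end{equation}
It converges because $\mb H^\top\mb H\succ\mb 0$. The $i$th diagonal entry of the limit is denoted by $\VKF(i)$.

We now define the class of filters. At time $k$ the network stores an unbiased estimate $\hat{\mb z}^k$ of $\mb M_k\mb x^k$, where $\mb M_k$ has any finite number of rows. It also stores finitely many bounds $(\mb W_b^k,\mb X_b^k)$ on the covariance of the error $\mb e^k:=\hat{\mb z}^k-\mb M_k\mb x^k$. As in \cite{OCI}, they define the admissible set
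\begin{equation}
\mc P_k:=\{\mb P\succeq\mb 0:\ \mb W_b^k\mb P\mb W_b^{k\top}\preceq\mb X_b^k\ \ \forall b\}.
\end{equation}
An unbiased linear update has the form
\begin{equation}\label{eq:update}
\hat{\mb z}^{k+1}=\mb F_k\hat{\mb z}^k+\mb G_k\mb y^{k+1},\quad
\mb M_{k+1}=\mb F_k\mb M_k+\mb G_k\mb H,
\end{equation}
so that $\mb e^{k+1}=\mb F_k\mb e^k-\mb F_k\mb M_k\mb d^k+\mb G_k\mb v^{k+1}$. Each bound $(\mb W,\mb X)$ stored at time $k+1$ must follow from the bounds stored at time $k$. That is, for all $\mb P\in\mc P_k$,
\begin{equation}\label{eq:valid}
\mb X\succeq\mb W\big(\mb F_k(\mb P+q\mb M_k\mb M_k^\top)\mb F_k^\top+r\mb G_k\mb G_k^\top\big)\mb W^\top .
\end{equation}
An \emph{OCI filter} is a deterministic sequence of gains and bounds that satisfies \eqref{eq:update} and \eqref{eq:valid}, with the true initial error covariance in $\mc P_0$. By induction, the true covariance lies in $\mc P_k$ for all $k$.

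The \emph{footprint} of the bound in \eqref{eq:valid} is the pair $(\mc T,\mc F)$, where $\mc T$ indexes the nonzero columns of $\mb W\mb F_k\mb M_k$ and $\mc F$ those of $\mb W\mb G_k$. These are the vehicles and edges whose fresh noise enters the bound. A filter has \emph{width} $s$ if $|\mc T|\leq s$ and $|\mc F|\leq s$ for every footprint. It is \emph{local of width} $s$ if every footprint lies in a connected subgraph with at most $s$ vehicles and at most $s$ edges.

\begin{example}
In the architecture of \cite[Section~I-A]{OCI}, $\mb M_k=\mb I$, each $\mb W_b^k$ selects a vehicle and its neighbors, and the gains use one hop. This filter is local of width $(\Delta+1)^2$, whether the gains come from the semidefinite program of \cite{OCI} or from an exact solution of the OCI problem.
\end{example}

The variance that a filter \emph{certifies} for vehicle $i$ is the best bound obtainable from everything that the network stores,
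\begin{equation}\label{eq:B}
B_i^k:=\inf_{\mb c:\ \mb M_k^\top\mb c=\bdel_i}\ \ \sup_{\mb P\in\mc P_k}\mb c^\top\mb P\mb c ,
\end{equation}
with $\inf\emptyset=\infty$. Our goal is to determine
\begin{equation}
V_s(i):=\inf_{\text{local filters of width }s}\ \limsup_{k\to\infty}B_i^k .
\end{equation}

\begin{remark}
The class places no limit on memory, computation, or the number of bounds, and the gains may be designed with full knowledge of $\mc G$. Its defining restriction is that the bounds are the only record of past correlations. A filter that also remembers that certain stored errors are exactly uncorrelated lies outside it. Moreover, $B_i^k$ is the certified variance, and the true variance may be smaller.
\end{remark}

\section{The Anchor-Distance Law}

Section~\ref{sec:lower} bounds the certified variance from below. Section~\ref{sec:upper} constructs a matching filter. Section~\ref{sec:kahan} returns to Kahan's family and one-hop communication.

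\subsection{Limits of Partial Knowledge}\label{sec:lower}

The first lemma identifies error profiles that no choice of gains can remove from the admissible set.

\begin{lemma}\label{lem:barrier}
Suppose that $\bphi\in\R^{\mc V}$ satisfies
\begin{equation}\label{eq:barrier}
\big(\|\bphi\|_{\mc T}^2+q\big)\,\|\mb H\bphi\|_{\mc F}^2\leq qr
\end{equation}
for every footprint $(\mc T,\mc F)$ of an OCI filter. Then $\liminf_kB_i^k\geq\varphi_i^2$ for every vehicle $i$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:barrier}.
\end{proof}

Condition~\eqref{eq:barrier} limits the product of the height and the slope of $\bphi$. A profile linear in $L_j$ works for all footprints. For connected footprints, a profile that grows like $\sqrt{L_j}$ gains a factor two in variance.

\begin{theorem}\label{th:lower}
Under Assumption~\ref{ass:noise}, every OCI filter of width $s$ satisfies, for every vehicle $i$,
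\begin{equation}\label{eq:lower1}
\liminf_{k\to\infty}B_i^k\geq\max\Big\{\VKF(i),\ \frac{\gamma(L_i-1/2)}{s}\Big\}.
\end{equation}
If the filter is local of width $s$, then also
\begin{equation}\label{eq:lower2}
\liminf_{k\to\infty}B_i^k\geq\frac{2\gamma}{s}\Big(L_i-2\sqrt{(s+1)L_i}\Big).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

The new terms depend on the graph only through $L_i$. Redundant paths to the anchors lower the centralized variance, but they do not lower these terms.

The obstruction is not special to random walks. Suppose that $\mb x_j^{k+1}=\mb A\mb x_j^k+\mb d_j^k$ and that each edge measures $\mb C(\mb x_j-\mb x_l)$, with noise covariances $\mb Q\succ\mb 0$ and $\mb R\succ\mb 0$. The drift now enters the error through $\mb D_k:=\mb M_{k+1}-\mb G_k(\mb H\otimes\mb C)$, and unbiasedness reads $\mb D_k(\mb I\otimes\mb A)=\mb F_k\mb M_k$. The noise terms in \eqref{eq:valid} become $\mb D_k(\mb I\otimes\mb Q)\mb D_k^\top+\mb G_k(\mb I\otimes\mb R)\mb G_k^\top$. Footprints are given by the nonzero block columns of $\mb W\mb D_k$ and $\mb W\mb G_k$.

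\begin{proposition}\label{prop:dynamics}
In this setting, fix a vehicle $i$. Let $\mb S_k$, with $\mb S_0=\mb 0$, be the Kalman covariance of a single vehicle that measures $\mb C\mb x$ directly with noise covariance $L_i^2\mb R$. Consider an OCI filter of width $s$. If $\mb K\mb M_k=\bdel_i^\top\otimes\mb I$ and $\mb B\succeq\mb K\mb P\mb K^\top$ for all $\mb P\in\mc P_k$, then $\mb B\succeq\mb S_k/s$. If the spectral radius of $\mb A$ is at least one, then $\lim_k\operatorname{tr}\mb S_k\to\infty$ as $L_i\to\infty$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:dynamics}.
\end{proof}

\subsection{An Order-optimal Filter}\label{sec:upper}

We return to the scalar model under Assumption~\ref{ass:noise}. The construction splits each position into an average along a shortest path and an offset from that average. The average is relayed from the anchor. The offset is estimated by exact Kalman filters on small subgraphs.

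Give each vehicle $j$ a neighbor $p(j)$ with $L_{p(j)}=L_j-1$, and set $p(o):=o$. Let $y_j^k$ be the measurement of $x_j^k-x_{p(j)}^k$ on one edge joining them, and set $y_o^k:=0$. The path average of length $m$ is $\bmu_{i,m}^\top\mb x$, where
\[
\bmu_{i,m}:=\frac1m\sum_{l=0}^{m-1}\bdel_{p^l(i)},\qquad\|\bmu_{i,m}\|^2\leq\frac1m .
\]
With $\hat z_o^k=X_o^k=0$, vehicle $i$ estimates it by
\begin{equation}\label{eq:relay}
\begin{split}
\hat z_i^{k+1}&=(1-\nu)\hat z_i^k+\nu\Big(\hat z_{p(i)}^k+\frac1m\sum_{l=0}^{m-1}y_{p^l(i)}^{k+1}\Big),\\
X_i^{k+1}&=(1-\nu)X_i^k+\nu X_{p(i)}^k+2q/m .
\end{split}
\end{equation}

\begin{lemma}\label{lem:relay}
Recursion~\eqref{eq:relay} is a local OCI filter of width $m+1$, and $X_i^k\to2\gamma L_i/m$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:relay}.
\end{proof}

Next, let $\mc S$ be a connected subgraph with incidence matrix $\mb H_{\mc S}$, and let $\bLam_{\mc S}:=\mb H_{\mc S}^\top\mb H_{\mc S}$. For $t>0$ and $\mb w$ supported on the vehicles of $\mc S$, define
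\begin{equation}\label{eq:g}
\begin{split}
g_{\mc S}(\mb w,t)&:=\mb w^\top(\bLam_{\mc S}+t^2\mb I)^{-1}\mb w\\
&=\min\big\{\|\mb f\|^2+\|\mb u\|^2/t^2:\ \mb H_{\mc S}^\top\mb f+\mb u=\mb w\big\}.
\end{split}
\end{equation}
The second expression is Thomson's principle (Proposition~\ref{prop:var}). It shows that enlarging $\mc S$ cannot increase $g_{\mc S}$. Let $\rho(t):=\frac2\pi\sqrt{\max\{0,1-\nu^2t^2/4\}}\leq1$.

\begin{lemma}\label{lem:subgraph}
There is an OCI filter with a single bound, whose footprint lies in $\mc S$, with the following property. For each $\mb w\in\operatorname{col}\mb H_{\mc S}^\top$, the variance that it certifies for $\mb w^\top\mb x^k$ converges to
\begin{equation}\label{eq:VS}
V_{\mc S}(\mb w):=\gamma\int_0^\infty\rho(t)\,g_{\mc S}(\mb w,t)\,dt .
\end{equation}
Moreover, $\VKF(i)=V_{\mc G}(\bdel_i)$ and
\begin{equation}\label{eq:KFbounds}
\gamma/(2\Delta)\leq\VKF(i)\leq2\gamma(1+\ln L_i).
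\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:subgraph}.
\end{proof}

The main step is to find a small subgraph that is almost as informative as $\mc G$, with no assumption on the geometry of $\mc G$. Call a set $\mc A$ of vehicles connected if it induces a connected subgraph. We identify $\mc A$ with the subgraph formed by its vehicles and all edges within $\mc A\cup\{o\}$.

\begin{lemma}\label{lem:greedy}
Let $\mc A_0\ni i$ be connected, let $n\geq1$ be an integer, and let $0<\tau\leq1$. There is a connected $\mc A\supseteq\mc A_0$ with $|\mc A|\leq|\mc A_0|+n$ such that
\begin{equation}\label{eq:greedy}
\int_\tau^\infty\rho(t)\,g_{\mc A}(\bdel_i,t)\,dt\leq\frac{\VKF(i)}{\gamma}+\frac{125}{\tau n}+\tau .
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:greedy}.
\end{proof}

The set is grown greedily, using only the current subgraph and the edges that leave it. Guarantees for greedy sensor selection, such as \cite{Chamon2019}, compare with the best selection of a given size. Here the comparison is with the entire network.

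\begin{theorem}\label{th:upper}
Let Assumption~\ref{ass:noise} hold and let $s\geq2$. There is a local OCI filter of width $s$, with constant gains and $O(s^2)$ stored numbers per vehicle, such that for every vehicle $i$
\begin{equation}\label{eq:upper}
\begin{split}
\limsup_{k\to\infty}\sqrt{B_i^k}\leq{}&\sqrt{\VKF(i)}+\sqrt{\frac{2\gamma L_i}{s-1}}\\
&+180\Delta\sqrt{\gamma\min\{1,L_i/s\}} .
\end{split}
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

Each vehicle obtains this bound from its own stored estimates. It must, however, receive the measurements in its footprints within one sampling period, which may take up to $s$ hops. We have not optimized the constant $180$.

\begin{corollary}\label{cor:law}
Let Assumption~\ref{ass:noise} hold and let $s\geq2$. There is a constant $C_\Delta$, depending only on $\Delta$, such that
\begin{equation}\label{eq:law}
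\frac13\leq\frac{V_s(i)}{\VKF(i)+\gamma L_i/s}\leq C_\Delta .
\end{equation}
Furthermore, along any sequence of instances with bounded $\Delta$:
\begin{enumerate}[(i)]
\item if $\gamma L_i/(s\VKF(i))\to0$, then $V_s(i)/\VKF(i)\to1$;
\item if $\gamma L_i/(s\VKF(i))\to\infty$ and $s\to\infty$, then $V_s(i)/(2\gamma L_i/s)\to1$.
\end{enumerate}
\end{corollary}
\begin{proof}
See Appendix~\ref{app:law}.
\end{proof}

\begin{example}
Let $N=n^2$ vehicles form a square grid with one absolute measurement. The effective resistance between two vertices of an $l\times l$ grid is $O(1+\ln l)$ \cite{Chandra1996}. For $1/n\leq t\leq1$, take $\mb u$ in \eqref{eq:g} uniform on a square of side $\lceil1/t\rceil$ that contains $i$, and take $\mb f$ to be the average of the electrical unit flows from $i$ to its vertices. For $t<1/n$, send a unit flow to $o$. In both cases $g_{\mc G}(\bdel_i,t)=O(1+\ln(1/t))$. Since also $g_{\mc G}(\bdel_i,t)\leq t^{-2}$, Lemma~\ref{lem:subgraph} gives $\VKF(i)=\Theta(\gamma)$ uniformly in $N$ and $i$. Hence
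\[
\max_iV_s(i)=\Theta\big(\gamma(1+\sqrt N/s)\big).
\]
The centralized variance is bounded independently of $N$, yet certifying it up to a constant factor requires width of order $\sqrt N$. This width also suffices.
\end{example}

\begin{remark}
Both $V_s$ and $\VKF$ are monotone in each noise variance. Suppose that the drift and sensor variances differ across the network but all lie in $[a,b]$, with $a>0$. Comparison with $q=r=a$ and $q=r=b$ then gives \eqref{eq:law} with $a$ in place of $\gamma$, and with both constants depending also on $b/a$.
\end{remark}

\subsection{Asymptotic Optimality of Kahan's Family}\label{sec:kahan}

Far from the anchors, neither auxiliary estimates nor multi-hop messages are needed. Let $m:=s-1$. Each vehicle keeps one estimate of its own position,
\begin{equation}\label{eq:onehop}
\hat x_i^{k+1}=(1-\nu)\hat x_i^k+\nu\big(\hat x_{p(i)}^k+y_i^{k+1}\big),\qquad\hat x_o^k:=0,
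\end{equation}
which defines constant gains $\mb F$ and $\mb G$. It also keeps one bound $(\mb W_i,\mb X_i^k)$, where $\mb W_i$ selects the vehicles among $i,p(i),\dots,p^{m-1}(i)$ and $\mb X_i^0\succ\mb 0$. With $\mb Y_i^k:=\mb W_i^\top(\mb X_i^k)^{-1}\mb W_i$ and $\mb Y_o^k:=\mb 0$, the update is
\begin{equation}\label{eq:kahan}
\begin{split}
\bar{\mb Y}_i^k&=(1-\nu)\mb Y_i^k+\nu\mb Y_{p(i)}^k,\\
\mb X_i^{k+1}&=\mb W_i\big(\mb F((\bar{\mb Y}_i^k)^++q\mb I)\mb F^\top+r\mb G\mb G^\top\big)\mb W_i^\top .
\end{split}
\end{equation}
This is the Kahan-family bound used in \cite{OCI}, with fixed weights. Vehicle $i$ needs only one message per step, from $p(i)$.

\begin{theorem}\label{th:kahan}
Let $0<q<r$ and $s\geq2$. Then \eqref{eq:onehop}--\eqref{eq:kahan} is a local OCI filter of width $s$. If $L_i\geq s$, the diagonal entry of $\mb X_i^k$ that belongs to vehicle $i$ satisfies
\begin{equation}\label{eq:kahanbound}
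\limsup_{k\to\infty}\,[\mb X_i^k]_{ii}\leq\frac{2\gamma L_i}{s-1}+\frac{6\gamma\sqrt{sL_i}}{1-\nu}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:kahan}.
\end{proof}

\begin{mdframed}
Fix $q<r$ and $s\geq2$, and let $L_i\to\infty$. By \eqref{eq:lower2} and \eqref{eq:kahanbound}, the best certified variance per hop lies asymptotically between $2\gamma/s$ and $2\gamma/(s-1)$, on graphs of any degree. In this regime, no local filter of width $s$ improves on \eqref{eq:kahan} by more than a factor $s/(s-1)$, whatever family of bounds it uses.
\end{mdframed}

\section{Conclusion}

For scalar random-walk vehicles on a fixed graph of bounded degree with $q\leq r$, the best variance that a local OCI filter of width $s$ can certify is of order $\VKF+\sqrt{qr}\,L/s$. Three consequences follow. First, no fixed width certifies centralized accuracy when anchors become arbitrarily distant. Second, a width proportional to the anchor distance is enough for a constant factor, regardless of the size of the team. Third, far from the anchors, substantial improvement requires wider bounds, since better ellipsoids gain little.

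Three questions remain open here. We have not shown that gains optimized step by step with the semidefinite program of \cite{OCI} attain the law. We have no construction that matches Proposition~\ref{prop:dynamics} for general dynamics. Time-varying graphs are not treated.

\appendices
\section{Proofs}

The following standard identity is used throughout.

\begin{proposition}\label{prop:var}
Let $\mb X_b\succ\mb 0$ and suppose that $\mb Y:=\sum_b\mb W_b^\top\mb X_b^{-1}\mb W_b\succ\mb 0$. Then
\[
\mb w^\top\mb Y^{-1}\mb w=\min\Big\{\sum_b\mb u_b^\top\mb X_b\mb u_b:\ \sum_b\mb W_b^\top\mb u_b=\mb w\Big\}.
\]
\end{proposition}
\begin{proof}
Let $\mb e_b:=\mb W_b\mb Y^{-1}\mb w$. For any feasible $(\mb u_b)$,
\[
\mb w^\top\mb Y^{-1}\mb w=\sum_b\big(2\mb u_b^\top\mb e_b-\mb e_b^\top\mb X_b^{-1}\mb e_b\big)\leq\sum_b\mb u_b^\top\mb X_b\mb u_b .
\]
The choice $\mb u_b=\mb X_b^{-1}\mb e_b$ is feasible and gives equality.
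\end{proof}

\subsection{Proof of Lemma~\ref{lem:barrier}}\label{app:barrier}

Fix a bound $(\mb W,\mb X)$ at time $k+1$ with footprint $(\mc T,\mc F)$, and a vector $\bxi$. Put
\[
\mb u:=\mb M_k^\top\mb F_k^\top\mb W^\top\bxi,\qquad\mb f:=\mb G_k^\top\mb W^\top\bxi,
\]
and $E:=q\|\mb u\|^2+r\|\mb f\|^2$. The vectors $\mb u$ and $\mb f$ are supported on $\mc T$ and $\mc F$, and $\mb M_{k+1}^\top\mb W^\top\bxi=\mb u+\mb H^\top\mb f$ by \eqref{eq:update}. By \eqref{eq:valid},
\begin{equation}\label{eq:step}
\mb M_k\bSig\mb M_k^\top\in\mc P_k\ \implies\ \bxi^\top\mb X\bxi\geq\mb u^\top\bSig\mb u+E .
\end{equation}

Let $\zeta:=\bphi^\top(\mb u+\mb H^\top\mb f)$, $a:=\|\bphi\|_{\mc T}^2$, $b:=\|\mb H\bphi\|_{\mc F}^2$, and $\theta:=a/(a+q)$. Then
\[
|\zeta|\leq\theta|\bphi^\top\mb u|+(1-\theta)\sqrt a\,\|\mb u\|+\sqrt b\,\|\mb f\| .
\]
By \eqref{eq:barrier},
\[
\theta^2+(1-\theta)^2\frac aq+\frac br=\frac a{a+q}+\frac br\leq1 .
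\]
The Cauchy--Schwarz inequality therefore gives $\zeta^2\leq(\bphi^\top\mb u)^2+E$. It also gives $\eta\zeta^2\leq E$, where $\eta:=(1+\|\bphi\|^2/q+\|\mb H\bphi\|^2/r)^{-1}\in(0,1]$.

We claim that $\alpha_k\mb M_k\bphi\bphi^\top\mb M_k^\top\in\mc P_k$, where $\alpha_0:=0$ and $\alpha_{k+1}:=\alpha_k+(1-\alpha_k)\eta$. This holds for $k=0$. If it holds for $k$, then \eqref{eq:step} yields
\[
\bxi^\top\mb X\bxi\geq\alpha_k\big((\bphi^\top\mb u)^2+E\big)+(1-\alpha_k)E\geq\alpha_{k+1}\zeta^2 .
\]
Since the bound and $\bxi$ were arbitrary, this is the claim for $k+1$. Inserting the claimed matrix in \eqref{eq:B} gives $B_i^k\geq\alpha_k\varphi_i^2$, and $\alpha_k\to1$.

\subsection{Proof of Theorem~\ref{th:lower}}\label{app:lower}

First, let $\bSig_k$ solve \eqref{eq:riccati} with $\bSig_0=\mb 0$. By Proposition~\ref{prop:var},
\[
\mb u^\top\bSig_k\mb u+E\geq(\mb u+\mb H^\top\mb f)^\top\bSig_{k+1}(\mb u+\mb H^\top\mb f).
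\]
By \eqref{eq:step} and induction, $\mb M_k\bSig_k\mb M_k^\top\in\mc P_k$ for all $k$. Hence $\liminf_kB_i^k\geq\VKF(i)$.

Second, write $L:=L_i$ and take $\varphi_j:=h\min\{L_j,L\}/L$ with $h^2:=\gamma(L-1/2)/s$. The distances of adjacent vertices differ by at most one, and $q\leq\gamma$. Thus, for every footprint,
\[
\|\bphi\|_{\mc T}^2+q\leq\gamma(L+\tfrac12),\qquad\|\mb H\bphi\|_{\mc F}^2\leq\gamma(L-\tfrac12)/L^2 .
\]
The product is at most $\gamma^2=qr$, so Lemma~\ref{lem:barrier} proves \eqref{eq:lower1}.

Third, let the filter be local and take $\varphi_j:=\psi(L_j)$, where
\[
\psi(l):=\sqrt{2\gamma/s}\,\big(\sqrt{l+s+1}-\sqrt{s+1}\big).
\]
This function is increasing and concave, with $\psi(0)=0$ and $\psi(l)^2\leq2\gamma l/s$. In a connected subgraph with at most $s$ edges, the distances to $o$ lie in an interval $[l,l+s]$ with $l\geq0$. Therefore
\begin{align*}
\|\bphi\|_{\mc T}^2+q&\leq s\psi(l+s)^2+\gamma\leq2\gamma(l+s+1),\\
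\|\mb H\bphi\|_{\mc F}^2&\leq s\psi'(l)^2=\frac{\gamma}{2(l+s+1)} .
\end{align*}
So \eqref{eq:barrier} holds. Lemma~\ref{lem:barrier} and the inequality $(\sqrt{L+c}-\sqrt c)^2\geq L-2\sqrt{cL}$, with $c=s+1$, give \eqref{eq:lower2}.

\subsection{Proof of Proposition~\ref{prop:dynamics}}\label{app:dynamics}

Let $L:=L_i$ and $\varphi_j:=\min\{L_j,L\}/L$. We show by induction that $\mb M_k(\bphi\bphi^\top\otimes\mb S_k/s)\mb M_k^\top\in\mc P_k$, which implies $\mb B\succeq\mb S_k/s$. The case $k=0$ is clear.

For a bound at time $k+1$, let $\mb u:=\mb D_k^\top\mb W^\top\bxi$ and $\mb f:=\mb G_k^\top\mb W^\top\bxi$. Each has at most $s$ nonzero blocks. Put $\mb a:=\sum_j\varphi_j\mb u_j$ and $\mb b:=\sum_e(\mb H\bphi)_e\mb f_e$, so that $(\bphi\otimes\mb I)^\top\mb M_{k+1}^\top\mb W^\top\bxi=\mb a+\mb C^\top\mb b$. The Cauchy--Schwarz inequality gives $\mb a^\top\mb Q\mb a\leq s\sum_j\mb u_j^\top\mb Q\mb u_j$ and $L^2\mb b^\top\mb R\mb b\leq s\sum_e\mb f_e^\top\mb R\mb f_e$. By the induction hypothesis and unbiasedness,
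\begin{align*}
s\,\bxi^\top\mb X\bxi&\geq\mb a^\top(\mb A\mb S_k\mb A^\top+\mb Q)\mb a+L^2\mb b^\top\mb R\mb b\\
&\geq(\mb a+\mb C^\top\mb b)^\top\mb S_{k+1}(\mb a+\mb C^\top\mb b),
\end{align*}
where the last step is Proposition~\ref{prop:var}. This completes the induction.

The Riccati map is monotone and $\mb S_0=\mb 0$, so $\mb S_k$ is nondecreasing in $k$. For fixed $k$, $\mb S_k\to\sum_{l<k}\mb A^l\mb Q\mb A^{l\top}$ as $L\to\infty$. If the spectral radius of $\mb A$ is at least one, the trace of this sum is at least $k\lambda_{\min}(\mb Q)$. As $k$ is arbitrary, the last statement follows.

\subsection{Proof of Lemma~\ref{lem:relay}}\label{app:relay}

The average of the measurements in \eqref{eq:relay} is an unbiased estimate of $(\bmu_{i,m}-\bmu_{p(i),m})^\top\mb x^{k+1}$, so \eqref{eq:update} holds. For any admissible covariance, convexity of the square shows that the old errors contribute a variance of at most $(1-\nu)X_i^k+\nu X_{p(i)}^k$. The fresh noise contributes at most
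\[
q\|(1-\nu)\bmu_{i,m}+\nu\bmu_{p(i),m}\|^2+r\nu^2/m\leq2q/m .
\]
This proves \eqref{eq:valid}. The footprint lies in the path $i,p(i),\dots,p^m(i)$. Induction on $L_i$ gives $X_i^k\to2qL_i/(\nu m)=2\gamma L_i/m$.

\subsection{Proof of Lemma~\ref{lem:subgraph}}\label{app:subgraph}

Choose an orthonormal basis of $\operatorname{col}\mb H_{\mc S}^\top$ that consists of eigenvectors $\mb a$ of $\bLam_{\mc S}$, with eigenvalues $\lambda>0$. Each $\mb a^\top\mb x$ is a random walk with drift variance $q$. It is measured by $\mb a^\top\mb H_{\mc S}^\top\mb y_{\mc S}/\lambda$ with noise variance $r/\lambda$, where $\mb y_{\mc S}$ collects the measurements in $\mc S$. The noises of different modes are uncorrelated. The steady-state Kalman variance of a mode solves $\kappa(\kappa+q)=qr/\lambda$, so it equals
\[
\kappa(\lambda)=\sqrt{\frac{q^2}4+\frac{\gamma^2}\lambda}-\frac q2=\gamma\int_0^\infty\frac{\rho(t)}{\lambda+t^2}\,dt .
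\]
The last equality is the case $c=2/\nu$ of
\[
\int_0^c\frac{\sqrt{1-t^2/c^2}}{\lambda+t^2}\,dt=\frac\pi{2c}\Big(\sqrt{1+c^2/\lambda}-1\Big),
\]
which follows from the substitution $t=c\sin\vartheta$.

Run all modes with their steady-state gains, and propagate one joint bound by $\mb X^{k+1}=\mb F(\mb X^k+q\mb I)\mb F^\top+r\mb G\mb G^\top$. This satisfies \eqref{eq:valid}. The matrix $\mb F$ is diagonal with entries $\kappa/(\kappa+q)<1$, so $\mb X^k$ converges to $\operatorname{diag}(\kappa(\lambda))$. Expanding $\mb w$ in the basis gives \eqref{eq:VS}. The case $\mc S=\mc G$ gives $\VKF(i)=V_{\mc G}(\bdel_i)$.

The integral shows that $\kappa$ is convex and decreasing. Since $[\bLam_{\mc G}]_{ii}\leq\Delta$, Jensen's inequality yields
\[
\VKF(i)\geq\kappa(\Delta)\geq\frac{\gamma^2/\Delta}{q+\gamma/\sqrt\Delta}\geq\frac\gamma{2\Delta}.
\]
For the upper bound, note that
\begin{equation}\label{eq:flow}
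\bdel_i-\bmu_{i,m}=\sum_{l=1}^{m-1}\Big(1-\frac lm\Big)\big(\bdel_{p^{l-1}(i)}-\bdel_{p^l(i)}\big).
\end{equation}
The right-hand side is $\mb H^\top\mb f$ for a flow along the path with $\|\mb f\|^2\leq m-1$. Taking $m=\lceil1/t\rceil$ and $\mb u=\bmu_{i,m}$ in \eqref{eq:g} gives $g_{\mc G}(\bdel_i,t)\leq2/t$. A unit flow along the path to $o$ gives the bound $L_i$, and $\mb f=\mb 0$ gives $t^{-2}$. Using $L_i$ on $(0,1/L_i)$, $2/t$ on $(1/L_i,1)$, and $t^{-2}$ on $(1,\infty)$ proves \eqref{eq:KFbounds}.

\subsection{Proof of Lemma~\ref{lem:greedy}}\label{app:greedy}

For a connected $\mc A\ni i$, abbreviate $g_{\mc A}(t):=g_{\mc A}(\bdel_i,t)$, and similarly for $\mc G$. Define
\[
\Gamma(\mc A):=\int_\tau^{1/\tau}\big(g_{\mc A}(t)-g_{\mc G}(t)\big)\,dt\geq0 .
\]
Let $\mb h_t:=(\bLam_{\mc A}+t^2\mb I)^{-1}\bdel_i$. The matrix $\bLam_{\mc A}+t^2\mb I$ is positive definite with nonpositive off-diagonal entries, so its inverse is entrywise nonnegative. Hence $\mb h_t\geq0$ and $\frac d{dt}\mb h_t=-2t(\bLam_{\mc A}+t^2\mb I)^{-1}\mb h_t\leq0$ entrywise. Let $\partial\mc A$ be the set of vehicles of $\mc A$ adjacent to a vehicle outside $\mc A$. Put $\theta(t):=\max_{j\in\partial\mc A}h_t(j)$, with $\theta:=0$ if $\partial\mc A$ is empty.

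First, we show that
\begin{equation}\label{eq:maxprinciple}
g_{\mc A}(t)-g_{\mc G}(t)\leq\theta(t).
\end{equation}
Let $\bar{\mb h}_t\geq0$ be the analogue of $\mb h_t$ on $\mc G$, and let $\mb z:=\mb h_t-\bar{\mb h}_t$ on $\mc A$. At $j\in\mc A\setminus\partial\mc A$ the rows of $\bLam_{\mc A}$ and $\bLam_{\mc G}$ agree. Thus $(\deg j+t^2)z_j$ is a sum of at most $\deg j$ entries of $\mb z$, and $\mb z$ cannot have a positive maximum at $j$. Since $z_j\leq\theta(t)$ on $\partial\mc A$, we obtain $z_i\leq\theta(t)$, which is \eqref{eq:maxprinciple}.

Second, we bound the gain from adding an outside neighbor of $j\in\partial\mc A$. Further edges only decrease $g$, so it suffices to attach the new vehicle by one edge to $j$. Eliminating it by a Schur complement adds $t^2/(1+t^2)$ to the $(j,j)$ entry of $\bLam_{\mc A}+t^2\mb I$. The $(j,j)$ entry of $(\bLam_{\mc A}+t^2\mb I)^{-1}$ is at most $t^{-2}$. By the Sherman--Morrison formula, $g_{\mc A}(t)$ decreases by at least
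\[
\frac{h_t(j)^2}{(1+t^2)/t^2+1/t^2}=\frac{t^2h_t(j)^2}{2+t^2}.
\]
If $\Gamma(\mc A)>0$, then $\partial\mc A\neq\emptyset$ by \eqref{eq:maxprinciple}, and one addition decreases $\Gamma$ by at least
\[
D:=\max_{j\in\partial\mc A}\int_\tau^{1/\tau}\frac{t^2h_t(j)^2}{2+t^2}\,dt .
\]

Third, we compare $D$ with $\Gamma(\mc A)$. Fix $t\in(\tau,1/\tau]$ and a vehicle $j$ that attains $\theta(t)$. Since $h_\sigma(j)\geq\theta(t)$ for $\sigma\leq t$,
\[
D\geq\theta(t)^2\int_\tau^t\frac{\sigma^2\,d\sigma}{2+\sigma^2}\geq\theta(t)^2\,\frac{(t-\tau)t^2}{3(2+t^2)} .
\]
Together with \eqref{eq:maxprinciple} and $\int_\tau^\infty dt/(t\sqrt{t-\tau})=\pi/\sqrt\tau$, this gives
\[
\Gamma(\mc A)\leq\sqrt{3D}\int_\tau^{1/\tau}\frac{1+\sqrt2/t}{\sqrt{t-\tau}}\,dt\leq(2+\sqrt2\pi)\sqrt{\frac{3D}\tau}.
\]
As $3(2+\sqrt2\pi)^2<125$, it follows that $D\geq\tau\Gamma(\mc A)^2/125$.

Start from $\mc A_0$ and make $n$ such additions, stopping early if $\Gamma=0$. While $\Gamma$ stays positive, each addition increases $1/\Gamma$ by at least $\tau/125$. The final set therefore has $\Gamma(\mc A)\leq125/(\tau n)$. Now \eqref{eq:greedy} follows from $0\leq\rho\leq1$, $\int_0^\infty\rho\,g_{\mc G}\,dt=\VKF(i)/\gamma$, and $\int_{1/\tau}^\infty g_{\mc A}\,dt\leq\int_{1/\tau}^\infty t^{-2}dt=\tau$.

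\subsection{Proof of Theorem~\ref{th:upper}}\label{app:upper}

Let $m:=s-1$ and $n:=\lfloor s/(2\Delta)\rfloor$. A connected set of at most $2n$ vehicles has at most $2n\Delta\leq s$ edges. All vehicles run \eqref{eq:relay}. In addition, each vehicle runs at most two filters from Lemma~\ref{lem:subgraph}, on the subgraphs chosen below. These have at most $s$ vehicles and $s$ edges. The combined filter is therefore local of width $s$ and stores $O(s^2)$ numbers per vehicle. Fix $i$ and write $L:=L_i$ and $V:=\VKF(i)$.

\emph{Case 1: $L\leq n$.} Let $\mc A_0$ consist of the $L$ vehicles on the path from $i$ to $o$, and apply Lemma~\ref{lem:greedy} with $\tau=1/\sqrt{Ln}$. A unit flow along the path shows that $\bdel_i\in\operatorname{col}\mb H_{\mc A}^\top$ and $g_{\mc A}(\bdel_i,t)\leq L$. Hence
\[
V_{\mc A}(\bdel_i)\leq V+\gamma\Big(L\tau+\frac{125}{\tau n}+\tau\Big)\leq V+127\gamma\sqrt{L/n}.
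\]
Using $V\geq\gamma/(2\Delta)$ and $n\geq s/(4\Delta)$,
\[
\sqrt{V_{\mc A}(\bdel_i)}-\sqrt V\leq\frac{127\gamma\sqrt{L/n}}{2\sqrt V}\leq180\Delta\sqrt{\gamma L/s}.
\]
Since $L\leq s$, this implies \eqref{eq:upper}.

\emph{Case 2: $L>n$.} Let $\bar n:=\max\{n,1\}$, so that $s/(4\Delta)\leq\bar n\leq m$. Write $\bdel_i=\mb w_1+\mb w_2+\bmu_{i,m}$, where
\[
\mb w_1:=\bdel_i-\bmu_{i,\bar n},\qquad\mb w_2:=\bmu_{i,\bar n}-\bmu_{i,m}.
\]

If $n=0$, then $\mb w_1=\mb 0$ and needs no estimate. Otherwise, apply Lemma~\ref{lem:greedy} with $\mc A_0=\{i,\dots,p^{n-1}(i)\}$ and $\tau=1/n$. By \eqref{eq:flow}, $\mb w_1\in\operatorname{col}\mb H_{\mc A}^\top$ and $g_{\mc A}(\mb w_1,t)\leq n$. The interval $(0,\tau)$ thus contributes at most $\gamma$ to $V_{\mc A}(\mb w_1)$. Also, $g_{\mc A}(\bmu_{i,n},t)\leq1/(nt^2)$, and this bound has integral one over $(\tau,\infty)$. The map $\mb w\mapsto(\int_\tau^\infty\rho\,g_{\mc A}(\mb w,t)\,dt)^{1/2}$ is a seminorm. Its triangle inequality and \eqref{eq:greedy} give
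\[
\sqrt{V_{\mc A}(\mb w_1)}\leq\sqrt\gamma+\sqrt{V+126\gamma}+\sqrt\gamma\leq\sqrt V+14\sqrt\gamma .
\]

For $\mb w_2$, let $\mc S$ be the path $i,p(i),\dots,p^m(i)$. Subtracting two instances of \eqref{eq:flow} gives $\mb w_2=\mb H_{\mc S}^\top\mb f$ with $|f_e|\leq1$, so $\|\mb f\|^2\leq m$. Also $\|\mb w_2\|^2\leq1/\bar n$. Therefore
\[
V_{\mc S}(\mb w_2)\leq\gamma\!\int_0^\infty\!\min\Big\{m,\frac1{\bar nt^2}\Big\}dt=2\gamma\sqrt{\frac m{\bar n}}\leq4\gamma\sqrt\Delta .
\]

Vehicle $i$ adds its estimates of the three terms. For every admissible covariance, the standard deviation of the sum is at most the sum of the three standard deviations. By Lemma~\ref{lem:relay},
\[
\limsup_k\sqrt{B_i^k}\leq\sqrt V+\sqrt{2\gamma L/m}+(14+2\Delta^{1/4})\sqrt\gamma .
\]
Since $L\geq n+1>s/(2\Delta)$, we have $\min\{1,L/s\}\geq1/(2\Delta)$. Finally, $(14+2\Delta^{1/4})\sqrt{2\Delta}\leq180\Delta$, which proves \eqref{eq:upper}.

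\subsection{Proof of Corollary~\ref{cor:law}}\label{app:law}

Write $V:=\VKF(i)$ and $Z:=\gamma L_i/s$. By \eqref{eq:lower1}, $V_s(i)\geq\max\{V,Z/2\}\geq(V+Z)/3$. By \eqref{eq:upper} and $s\geq2$,
\[
\sqrt{V_s(i)}\leq\sqrt V+182\Delta\sqrt Z .
\]
These bounds prove (i), and they prove \eqref{eq:law} with $C_\Delta=1+(182\Delta)^2$.

In case (ii), $V=o(Z)$. By \eqref{eq:KFbounds}, also $\gamma=o(Z)$, that is, $L_i/s\to\infty$. Then \eqref{eq:lower2} gives $V_s(i)\geq(2-o(1))Z$. Since $s\to\infty$, \eqref{eq:upper} gives $V_s(i)\leq(2+o(1))Z$.

\subsection{Proof of Theorem~\ref{th:kahan}}\label{app:kahan}

First, we verify \eqref{eq:valid}. Let $\mc T_i$ be the set of vehicles among $i,\dots,p^m(i)$. The rows of $\mb W_i\mb F$ are supported on $\mc T_i$. The matrix $\bar{\mb Y}_i^k$ is positive definite on $\R^{\mc T_i}$ and zero elsewhere. By Proposition~\ref{prop:var}, for $\mb w\in\R^{\mc T_i}$,
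\begin{equation}\label{eq:dualkahan}
\mb w^\top(\bar{\mb Y}_i^k)^+\mb w=\min\big\{(1-\nu)\mb a^\top\mb X_i^k\mb a+\nu\,\mb b^\top\mb X_{p(i)}^k\mb b\big\},
\end{equation}
where the minimum is over all decompositions $\mb w=(1-\nu)\mb W_i^\top\mb a+\nu\mb W_{p(i)}^\top\mb b$. The terms in $\mb b$ are absent if $p(i)=o$. By convexity, \eqref{eq:dualkahan} is at least $\mb w^\top\mb P\mb w$ for all $\mb P\in\mc P_k$, which proves \eqref{eq:valid}. The bounds stay positive definite because $\mb G\mb G^\top=\nu^2\mb I$. The footprint lies in the path $i,\dots,p^m(i)$, so the filter is local of width $s$.

Second, we derive an inequality with a free parameter. For $\mb u=(u_0,\dots,u_{m-1})$, let $\mb T_i\mb u:=\sum_lu_l\bdel_{p^l(i)}$ and
\[
J_i^k(\mb u):=(\mb W_i\mb T_i\mb u)^\top\mb X_i^k(\mb W_i\mb T_i\mb u),\qquad J_o^k:=0 .
\]
We have $\|\mb T_i\mb u\|\leq\|\mb u\|$ and $\mb F^\top\mb T_i=(1-\nu)\mb T_i+\nu\mb T_{p(i)}$. The fresh noise in \eqref{eq:kahan} therefore contributes at most $(q+r\nu^2)\|\mb u\|^2=2q\|\mb u\|^2$ to $J_i^{k+1}(\mb u)$. Take any $\mb z=(0,z_1,\dots,z_{m-1})$ and put $\mb z':=(z_1,\dots,z_{m-1},0)$. Then $\mb T_i\mb z=\mb T_{p(i)}\mb z'$. This vector lies in the overlap of the two bounds and can be moved between them in \eqref{eq:dualkahan}, which gives
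\begin{equation}\label{eq:bellman}
\begin{split}
J_i^{k+1}(\mb u)\leq2q\|\mb u\|^2&+(1-\nu)J_i^k\Big(\mb u+\frac{\mb z}{1-\nu}\Big)\\
&+\nu J_{p(i)}^k\Big(\mb u-\frac{\mb z'}\nu\Big).
\end{split}
\end{equation}
Let $J_i:=\limsup_kJ_i^k$. Taking $\mb z=\mb 0$ and using induction on $L_i$ yields
\begin{equation}\label{eq:rigid}
J_i(\mb u)\leq2\gamma L_i\|\mb u\|^2 .
\end{equation}
Inequality \eqref{eq:bellman} passes to the functions $J_i$, and it holds trivially for $i=o$.

Third, we use $\mb z$ to flatten $\mb u^0:=(1,0,\dots,0)$ before applying \eqref{eq:rigid}. Fix an integer $T\geq1$ and let $z_l:=(1-l/m)/T$ for $1\leq l<m$. Then
\[
\mb z-\mb z'=\frac{\mb 1/m-\mb u^0}T,\qquad\|\mb z\|^2=\|\mb z'\|^2\leq\frac m{3T^2}.
\]
Define a random sequence $(i_n,\mb u^n)$ with $i_0=i$ and independent steps. With probability $1-\nu$, keep the vertex and add $\mb z/(1-\nu)$ to the vector. With probability $\nu$, move to $p(i_n)$ and subtract $\mb z'/\nu$. The increments of $\mb u^n$ are independent, with mean $\mb z-\mb z'$ and second moment $\|\mb z\|^2/(\nu(1-\nu))$. Hence the mean of $\mb u^n$ moves along the segment from $\mb u^0$ to $\mb 1/m$, which it reaches at $n=T$. For $n\leq T$, the total variance of $\mb u^n$ is at most
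\[
\beta:=\frac m{3T\nu(1-\nu)} .
\]
Applying \eqref{eq:bellman} $T$ times and then \eqref{eq:rigid}, with $L_{i_T}\leq L_i$, we obtain
\begin{align*}
J_i(\mb u^0)&\leq2q\sum_{n<T}\mathbb E\|\mb u^n\|^2+2\gamma L_i\,\mathbb E\|\mb u^T\|^2\\
&\leq2qT(1+\beta)+2\gamma L_i(1/m+\beta).
\end{align*}
Choose $T=\lceil\sqrt{mL_i}/\nu\rceil$, so that $\sqrt{mL_i}\leq\nu T\leq2\sqrt{mL_i}$. Since $q=\nu\gamma$,
\[
J_i(\mb u^0)\leq\frac{2\gamma L_i}m+4\gamma\sqrt{mL_i}+\frac{2\gamma(m+\sqrt{mL_i})}{3(1-\nu)} .
\]
As $J_i^k(\mb u^0)=[\mb X_i^k]_{ii}$ and $m<s\leq L_i$, this proves \eqref{eq:kahanbound}.

\begin{thebibliography}{99}
\bibitem{Julier1997} S.~J. Julier and J.~K. Uhlmann, ``A non-divergent estimation algorithm in the presence of unknown correlations,'' in \emph{Proc. American Control Conf.}, 1997.
\bibitem{OCI} L.~Pedroso, P.~Batista, and W.~P.~M.~H. Heemels, ``Overlapping covariance intersection: Fusion with partial structural knowledge of correlation from multiple sources,'' arXiv:2603.16768, 2026.
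\bibitem{Kahan1968} W.~Kahan, ``Circumscribing an ellipsoid about the intersection of two ellipsoids,'' \emph{Canad. Math. Bull.}, vol.~11, 1968.
\bibitem{Reinhardt2015} M.~Reinhardt, B.~Noack, P.~O. Arambel, and U.~D. Hanebeck, ``Minimum covariance bounds for the fusion under unknown correlations,'' \emph{IEEE Signal Process. Lett.}, vol.~22, 2015.
\bibitem{Cros2025} C.~Cros, P.-O. Amblard, C.~Prieur, and J.-F. Da~Rocha, ``Revisiting split covariance intersection: Correlated components and optimality,'' arXiv:2501.07915, 2025.
\bibitem{Ajgl2018} J.~Ajgl and O.~Straka, ``Fusion of multiple estimates by covariance intersection: Why and how it is suboptimal,'' \emph{Int. J. Appl. Math. Comput. Sci.}, vol.~28, 2018.
\bibitem{Li2013} H.~Li and F.~Nashashibi, ``Cooperative multi-vehicle localization using split covariance intersection filter,'' \emph{IEEE Intell. Transp. Syst. Mag.}, vol.~5, 2013.
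\bibitem{Chang2022} T.-K. Chang, K.~Chen, and A.~Mehta, ``Resilient and consistent multirobot cooperative localization with covariance intersection,'' \emph{IEEE Trans. Robot.}, vol.~38, 2022.
\bibitem{DeCarli2026} N.~De~Carli, N.~Bastianello, and D.~V. Dimarogonas, ``ADMM-based distributed Kalman-like observer with applications to cooperative localization,'' arXiv:2604.21608, 2026.
\bibitem{Followup2026} ``Consistent distributed cooperative localization for ultra large-scale multi-agent systems,'' arXiv:2606.04872, 2026, as cited in \cite{DeCarli2026}.
\bibitem{Roumeliotis2004} S.~I. Roumeliotis and I.~M. Rekleitis, ``Propagation of uncertainty in cooperative multirobot localization: Analysis and experimental results,'' \emph{Auton. Robots}, vol.~17, 2004.
\bibitem{Mourikis2006} A.~I. Mourikis and S.~I. Roumeliotis, ``Performance analysis of multirobot cooperative localization,'' \emph{IEEE Trans. Robot.}, vol.~22, 2006.
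\bibitem{Barooah2008} P.~Barooah and J.~P. Hespanha, ``Estimation from relative measurements: Electrical analogy and large graphs,'' \emph{IEEE Trans. Signal Process.}, vol.~56, 2008.
\bibitem{Barooah2009} P.~Barooah and J.~P. Hespanha, ``Error scaling laws for linear optimal estimation from relative measurements,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, 2009.
\bibitem{Biaz2001} S.~Biaz and J.~L. Welch, ``Closed form bounds for clock synchronization under simple uncertainty assumptions,'' \emph{Inf. Process. Lett.}, vol.~80, 2001.
\bibitem{Doyle1984} P.~G. Doyle and J.~L. Snell, \emph{Random Walks and Electric Networks}. Mathematical Association of America, 1984.
\bibitem{Frank1956} M.~Frank and P.~Wolfe, ``An algorithm for quadratic programming,'' \emph{Naval Res. Logist. Quart.}, vol.~3, 1956.
\bibitem{Chamon2019} L.~F.~O. Chamon, G.~J. Pappas, and A.~Ribeiro, ``Approximate supermodularity of Kalman filter sensor selection,'' arXiv:1912.03799, 2019.
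\bibitem{Chandra1996} A.~K. Chandra, P.~Raghavan, W.~L. Ruzzo, R.~Smolensky, and P.~Tiwari, ``The electrical resistance of a graph captures its commute and cover times,'' \emph{Comput. Complexity}, vol.~6, 1996.
\end{thebibliography}

\end{document}
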